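# On the Threshold for Learning Most DNF Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aizenstein and Pitt (1995) asked whether, for every number of terms and every average term length, most DNF formulas can be learned in polynomial time with membership and equivalence queries. We show that they cannot, and we locate the point at which learning fails. Let the average term length be $c\ln n$ for a large constant $c$, and let $\mu$ be the expected number of terms that become true when one bit of a fixed assignment is flipped. Below $\mu=\ln 2$, almost every formula is learnable in polynomial time. From $\mu=\ln 2$ until the formula becomes a tautology, any learner that proposes DNF formulas needs superpolynomial time on almost every formula. This lower bound uses no unproved assumption. It comes from a worst-case to average-case reduction: a teacher can confine the learner to a subcube on which a random formula computes any prescribed small formula. The reduction also applies to learners with arbitrary hypotheses, and shows that these random formulas are learnable only if all DNF formulas with terms of logarithmic length are.

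**Keywords:** DNF formulas, exact learning, membership queries, average-case complexity, random satisfiability

## 1. Introduction

The known obstacles to learning disjunctive normal form (DNF) formulas from queries are specially built formulas. Aizenstein and Pitt (1995) asked whether such obstacles are rare. They drew $s$ independent terms over $n$ variables, placing each variable in each term with probability $p$. They showed that most of the resulting formulas are exactly learnable when the average term length $np$ is linear in $n$, noted that constant length is easy as well, and left the intermediate lengths open.

Later work on random DNF concentrated on uniformly distributed examples, where the results are positive (Jackson & Servedio, 2006; Jackson et al., 2008; Sellie, 2009). The original question is more demanding, because the teacher chooses counterexamples after seeing the formula. The closest negative result is that of Angluin, Eisenstat, Kontorovich, and Reyzin (2010). By tailoring the distribution of examples to the target, they showed that random DNF formulas cannot be learned with polynomially many statistical queries. That does not constrain a learner with membership queries, which may look anywhere in the cube.

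We answer the question in the negative. For terms of length about $c\ln n$ there are three phases. Write $\lambda$ for the expected number of terms satisfied by a fixed assignment, and $\mu\approx\lambda p/2$ for the expected number that become satisfied when one given bit is flipped.

| Density | A random formula is |
|---|---|
| $\mu<\ln 2$ | learnable in polynomial time |
| $\mu>\ln 2$ and $\lambda<n\ln 2$ | not learnable in polynomial time |
| $\lambda>n\ln 2$ | a tautology |

The constant $\ln 2$ has a simple source. About $2^ne^{-\lambda}(1-e^{-\mu})^n$ assignments falsify the formula while all their neighbors satisfy it, and this number becomes exponentially large as $\mu$ passes $\ln 2$. We show that the teacher can then find a whole isolated subcube on which the formula computes a function of the teacher's choice. It takes every counterexample from that subcube. Queries elsewhere return 1 and reveal nothing. Below $\ln 2$, a random walk escapes from every counterexample and goes on to find every term.

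Several ideas are borrowed. Hiding a hard function in a random one follows Angluin et al. (2010), and replacing variables by copies goes back to Kearns et al. (1987). Comparing planted and unplanted formulas is standard in random satisfiability (Achlioptas & Coja-Oghlan, 2008; Krzakala & Zdeborová, 2009). Braunstein et al. (2016) studied atypical isolated solutions by the cavity method. Alman et al. (2025) used random walks to learn DNF formulas with equal-length terms in quasipolynomial time.

Section 2 gives definitions and the main theorem. Section 3 proves the negative results, and Section 4 the positive one.

## 2. Definitions

A *term* is a conjunction of literals on distinct variables, and is also viewed as a set of literals. A DNF formula is a disjunction ($+$) of terms, and is also viewed as a multiset of terms. Its *width* is the length of its longest term. An assignment $x$ with $f(x)=0$ is a *zero* of $f$. We write $x^{\oplus v}$ for $x$ with variable $v$ flipped, and $\mathrm{ent}(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$. Throughout, $n$ is sufficiently large.

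### 2.1. The learning model

We use the exact model of Angluin (1988). A *membership query* $x$ is answered with $f(x)$. An *equivalence query* $H$ is answered "yes" if $H\equiv f$, and otherwise with a counterexample. A *teacher* is any rule for choosing counterexamples, given $f$ and the queries so far. Hypotheses are DNF formulas unless we say otherwise.

A randomized learner *learns $f$ with $T$ queries* if, against every teacher, it is told "yes" within $T$ queries with probability at least $1/2$. The learner may know $n$, $s$ and $p$.

### 2.2. Random formulas

A formula from $\mathcal F(n,s,p)$ has $s$ independent terms. Each contains each variable independently with probability $p$, with a uniformly random sign. Put

$$k=np,\qquad \theta=\frac p{2-p},\qquad K=\theta n,\qquad \lambda=s(1-p/2)^n=s(1+\theta)^{-n},\qquad \mu=\lambda\theta .$$

We always have $p=o(1)$, so $k/2\le K=(1+o(1))k/2$. The *weight* of a term $t$ is its expected number of occurrences,

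$$\nu(t)=\lambda\,\theta^{|t|}(1-\theta)^{n-|t|}.$$

To *draw* from a set of terms is to choose a member with probability proportional to its weight. The formula for $\nu$ gives three facts that we use repeatedly.

- The terms satisfied by a fixed $x$ have total weight $\lambda$.
- A term drawn from them contains each variable independently with probability $\theta$.
- The terms satisfied by $x^{\oplus v}$ but not by $x$ have total weight $\mu$.

In the *Poisson formula*, each term $t$ occurs $\mathrm{Poisson}(\nu(t))$ times, independently. It has exactly $s$ terms with probability $\Omega(s^{-1/2})$, and conditioned on this its law is $\mathcal F(n,s,p)$.

### 2.3. The threshold

**Theorem 1** *For every $\varepsilon>0$ there is a $c_0$ such that the following holds for each constant $c\ge c_0$, with $p=(c\ln n)/n$ and $f$ chosen from $\mathcal F(n,s,p)$.*

*(a) If $\mu\le\ln2-\varepsilon$, then a polynomial time algorithm learns $f$, with probability $1-o(1)$ over $f$.*

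*(b) If $\mu\ge\ln 2+\varepsilon$ and $\lambda\le(\ln2-\varepsilon)n$, then $s$ is polynomial in $n$. Yet for any learner whose hypotheses have at most $\exp(n^{1/200})$ terms, the probability that it learns $f$ with $n^{\ln n/(7\ln\ln n)}$ queries is $o(1)$. This holds for every $c\ge5$, and for unlimited computation time.*

*(c) If $\lambda\ge(\ln2+\varepsilon)n$, then $f\equiv1$ with probability $1-o(1)$.*

Part (c) holds because the expected number of zeros is at most $2^ne^{-\lambda}$. Parts (b) and (a) follow from Theorems 3 and 4.

## 3. Above the threshold, most DNF formulas cannot be learned

For $r\in\{1,2\}$, call the parameters *$r$-dense* if $5\ln n\le k\le n^{1/10}$ and, for some constant $\gamma>0$,

$$2e^{-\lambda/n}\,\Pr[\mathrm{Poisson}(\mu)\ge r]\ \ge\ 1+\gamma. \tag{1}$$

This implies $\lambda<n$ and $\ln2<\mu<K$.

The parameters of Theorem 1(b) are 1-dense. Indeed, $\lambda/n=\mu/K$. If $\mu\le\sqrt K$, the left side of (1) is at least $2-e^{-\varepsilon}-o(1)$, and otherwise it is at least $e^{\varepsilon}-o(1)$. In the same way they are 2-dense once $\mu\ge1.68$.

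Throughout this section the parameters are $r$-dense, and

$$\ell=\Big\lfloor\frac{\ln n}{2\ln(eK)}\Big\rfloor\ \text{ if } r=1,\qquad\qquad \ell=\lfloor\sqrt n\rfloor\ \text{ if } r=2 .$$

Section 3.1 plants an isolated subcube in a random formula, and Section 3.2 shows that the planting barely changes the distribution. Section 3.3 gives the reduction. Sections 3.4 and 3.5 apply it to a family of formulas that is hard in the worst case.

### 3.1. The trap

Fix a set $W$ of $O(kn^{1/5})$ variables, and a formula $G$ over $W$ consisting of $O(kn^{1/5})$ distinct terms of length 2. Let $U$ be the remaining variables. Note that $K\theta|W|=o(1)$.

For an assignment $z$ to $U$, let $Q_z$ be the subcube of assignments extending $z$. We associate with $z$ the following disjoint sets of terms, called *cells*.

- For each term $g$ over $W$, including the empty one, $C_z(g)$ consists of the terms $g\cup t$, where $t$ is a term over $U$ satisfied by $z$. Together these cells contain exactly the terms that can be satisfied in $Q_z$. Their total weight is $\lambda(1+\theta)^{|W|}=(1+o(1))\lambda$. For $g\in G$, the cell has weight $(1-o(1))\mu\theta\ge\theta/2$.
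- For each $v\in U$, $C_z(v)$ consists of the terms over $U$ satisfied by $z^{\oplus v}$ but not by $z$. We call them *locks for $v$*. The cell has weight $\mu'=\mu(1-\theta)^{|W|}=\mu-o(1)$.

**Definition.** A formula with law $P_z$ is generated by the following independent choices.

1. Terms outside the cells occur as in the Poisson formula.
2. One term is drawn from $C_z(g)$ for each $g\in G$, and none for any other $g$.
3. For each $v\in U$ we draw $X_v$ locks, where $X_v$ is $\mathrm{Poisson}(\mu')$ conditioned to be at least $r$.
4. If $r=1$, we also draw one *spare* lock for each $v$. Form a digraph on $U$ with arcs from each $v$ to the other variables of its first lock. Let $J$ be the set of vertices on directed cycles of length at most $\ell$. If $|J|\le n^{2/3}$, the spare locks of the vertices in $J$ are added to the formula. All other spares are discarded.

On $Q_z$ such a formula equals $G$. Elsewhere its zeros are hard to guess.

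**Lemma 1** *Under $P_z$ there is an event $\mathcal E$ of probability $1-o(1)$ such that $\Pr[\mathcal E\text{ and }f(x)=0]\le n^{-0.4\ell}$ for every $x\notin Q_z$.*

**Proof:** Say that a set $D\subseteq U$ *opens* a lock for $v\in D$ if the lock contains another variable of $D$. For a fixed $D$ of size $d$, this has probability at most $\theta d$, independently for different locks. If $D$ is the set where $x$ differs from $z$, then $x$ satisfies every unopened lock of a member of $D$. So $f(x)=0$ requires that $D$ open all the locks of its members. Let $\mathcal E$ be the event that no $D$ with $1\le|D|\le\ell$ does so.

If $r=2$, then $\mathcal E$ fails with probability at most

$$\sum_{d=1}^{\ell}(en/d)^d(\theta d)^{2d}\le\sum_{d\ge1}(eK^2/\sqrt n)^d=o(1).$$

If $r=1$, then $\mathbb E|J|\le\sum_{d\le\ell}K^d\le2\sqrt n$, so the spares of $J$ are added with probability $1-o(1)$. A set of size at most $\ell$ that opens the first locks of its members contains a cycle, and hence meets $J$. It must therefore also open the spare of one of its members. The probability that some set does both is at most

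$$\sum_{d=1}^{\ell}(en/d)^d(\theta d)^d\cdot d\cdot\theta d\le\ell^3\theta\,(eK)^{\ell}\le \ell^3\theta\sqrt n=o(1).$$

Now fix $x$, differing from $z$ on a set $D\subseteq U$ of size $d\ge1$. If $d\le\ell$, then $\mathcal E$ implies $f(x)=1$. If $\ell<d\le1/(3\theta)$, then

$$\Pr[f(x)=0]\le(\theta d)^d\le(\theta\ell)^\ell\le n^{-0.4\ell},$$

because $(\theta d)^d$ decreases for $d<1/(e\theta)$.

If $d>1/(3\theta)$, consider the terms satisfied by $x$ that have at least two variables in $D$. They lie outside all cells. Their weight is $\lambda\Pr[\mathrm{Bin}(d,\theta)\ge2]\ge\lambda/25$, and $\lambda=\mu/\theta=\Omega(n^{0.9})$. So $\Pr[f(x)=0]\le e^{-\lambda/25}\le n^{-0.4\ell}$. ∎

### 3.2. A formula with a trap looks random

**Lemma 2** *Choose $z$ uniformly and then $f$ from $P_z$. The law of $f$ is within total variation distance $o(1)$ of the law of the Poisson formula.*

**Proof:** Let $\Lambda_z$ be the likelihood ratio of $P_z$ to the Poisson law. By the Cauchy–Schwarz inequality, it suffices to show that the average of $\mathbb E[\Lambda_z\Lambda_{z'}]$ over pairs $z,z'$ is at most $1+o(1)$, where expectations are under the Poisson law. We prove two bounds.

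*A bound for all pairs.* Let $q=\Pr[\mathrm{Poisson}(\mu')\ge r]$. The variable $X_v$ is stochastically dominated by $r+\mathrm{Poisson}(\mu')$, since $\Pr[X_v=r+j]/\Pr[\mathrm{Poisson}(\mu')=j]$ decreases in $j$.

Suppose that step 4 added the spares of a fixed set $J$ of size at most $n^{2/3}$ (with $J$ empty when $r=2$). The cells would then be independent, and the second moment of the likelihood ratio $\Lambda_z^J$ would be the product of the following factors:

- $e^{\nu(C)}$ for a cell $C$ left empty;
- $e^{\nu(C)}/\nu(C)$ for $C=C_z(g)$ with $g\in G$;
- $1/q$ for a cell of locks without a spare;
- $(\mathbb EX_v+1)/(\mu'q)\le5/q$ for a cell of locks with a spare.

The product is at most $e^{\lambda+o(n)}q^{-n}$. Pointwise $\Lambda_z\le\sum_J\Lambda_z^J$, and there are $e^{o(n)}$ sets $J$. By the triangle inequality, Cauchy–Schwarz and (1),

$$\mathbb E[\Lambda_z\Lambda_{z'}]\le2^n(1+\gamma)^{-n}e^{o(n)}. \tag{2}$$

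*A bound for pairs at distance $d\ge 2$.* Let $I$ be the set of terms that lie both in a cell of $z$ and in a cell of $z'$. A term in a cell of $z'$ has at most one literal falsified by $z'$. Hence the fraction of the weight of any cell of $z$ that lies in $I$ is at most

$$\eta=\Pr[\mathrm{Bin}(d-1,\theta)\le1]=O(Ke^{-\theta d}).$$

In particular $\nu(I)=O(\eta nK)$.

The ratio $\Lambda_z$ depends only on the terms in the cells of $z$. So $\Lambda_z$ and $\Lambda_{z'}$ are independent given $f\cap I$, and

$$\mathbb E[\Lambda_z\Lambda_{z'}]=\mathbb E[\bar\Lambda_z\bar\Lambda_{z'}],$$

where $\bar\Lambda_z=\mathbb E[\Lambda_z\mid f\cap I]$ is the likelihood ratio of $f\cap I$ alone.

Let $\omega$ be a multiset of terms from $I$. The Poisson probability of $f\cap I=\omega$ is $e^{-\nu(I)}\prod_t\nu(t)^{\omega(t)}/\omega(t)!$. Its probability under $P_z$ is at most that of $\omega\subseteq f$. The latter only increases if all spares are added, and then the cells are independent. A cell $C$ receiving $X$ draws contains its part of $\omega$, of size $j$, with probability at most

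$$\mathbb E[X(X-1)\cdots(X-j+1)]\ \nu(C)^{-j}\prod_{t\in C}\frac{\nu(t)^{\omega(t)}}{\omega(t)!}.$$

For a cell of locks, $X$ is dominated by $2+\mathrm{Poisson}(\mu')$, so the expectation is at most $(2+\mu')^j\le(5\mu')^j$. It follows that

$$\bar\Lambda_z(\omega)\le e^{\nu(I)}\prod_C\beta_C(|\omega\cap C|).$$

Here $\beta_C(j)=5^j$ for a cell of locks. For the other cells $\beta_C(0)=1$, and $\beta_C(1)=1/\nu(C)$ if $C=C_z(g)$ with $g\in G$; all remaining values are 0.

The counts $|\omega\cap C|$ are independent Poisson variables with means at most $\eta\nu(C)$. We square, take expectations, and do the same for $z'$. Cauchy–Schwarz then gives

$$\mathbb E[\Lambda_z\Lambda_{z'}]\le e^{O(\eta nK)}(1+2\eta/\theta)^{|G|}. \tag{3}$$

*Averaging.* Choose a constant $0<\alpha<0.49$ with $\mathrm{ent}(\alpha)<\ln(1+\gamma)$.

- Pairs with $d<\alpha n$ form a fraction $2^{-n}e^{\mathrm{ent}(\alpha)n+o(n)}$ of all pairs. By (2) they contribute $o(1)$.
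- Pairs with $\alpha n\le d<0.49n$ form a fraction $e^{-\Omega(n)}$. For them $\eta K=o(1)$, so (3) is $e^{o(n)}$. They too contribute $o(1)$.
- For $d\ge0.49n$ we have $\eta K=O(n^{-1.22})$, because $K\ge2.5\ln n$. Since $|G|/\theta=O(n^{1.2})$, the bound (3) is $1+o(1)$. ∎

### 3.3. The reduction

Let $M=\lfloor n^{1/10}\rfloor$. Let $\mathcal H$ be the class of *all* DNF formulas over $y_1,\dots,y_M$ that have at most $M$ terms, each of length between 1 and $k/2$.

**Theorem 2** *Let the parameters be $r$-dense and let $T\le n^{\ell/3}$. Let $A$ be a learner, with hypotheses of any kind, that learns a fraction $\delta$ of $\mathcal F(n,s,p)$ with $T$ queries. Then for every $h\in\mathcal H$ and every teacher, the algorithm in Figure 1 identifies $h$ within $T$ queries with probability at least $\delta/2-o(1)$. Its hypotheses are obtained from those of $A$ by substituting literals and constants for variables.*

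Take $W$ to consist of variables $(a,b,j)$ with $1\le a,b\le M$ and $1\le j\le\lceil2k\rceil$. We regard $(a,b,j)$ as a copy of $y_b$. List the copies of each $y_b$, and for consecutive copies $v,v'$ put $v\bar v'$ and $\bar vv'$ into $G$. Thus $G$ is 0 exactly when all copies of each variable agree. Write $[y,z]$ for the point of $Q_z$ at which the copies take their values from $y$.

```
simulate(A)
1. Choose z uniformly. Choose a uniformly random renaming π, which
   permutes the n variables and negates a subset of them.
2. Run A for at most T queries, translating every message through π.
3. On a membership query x:
      if x = [y,z] for some y, ask for h(y) and return it;
      otherwise return 1.
4. On an equivalence query H:
      ask whether y ↦ H([y,z]) is equivalent to h;
      if so, halt; if the counterexample is y, return [y,z].
```
*Figure 1.* Algorithm simulate

**Proof:** For the analysis only, we construct a formula $f=f_0+f_1+f_2$ such that $\pi(f)$ is almost a sample of $\mathcal F(n,s,p)$, and the answers given to $A$ are very likely correct for it.

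*The construction.* For each term of $h$, draw a length from $\mathrm{Bin}(n,p)$. Except with probability $2Me^{-k/8}=o(1)$, all these lengths lie between $k/2$ and $2k$. Rewrite the $a$-th term of $h$ over the variables $(a,\cdot,\cdot)$, repeating a literal on further copies until the drawn length is reached. These terms form $f_0$.

Draw $f_1$ from $P_z$, defined with $s-s^{0.6}$ in place of $s$. The parameters remain $r$-dense. Let $f_2$ consist of independent random terms, enough to bring the total to $s$. By Lemma 2 and the concentration of the Poisson distribution, with probability $1-o(1)$ the number needed lies between 0 and $2s^{0.6}$. On the exceptional events define $f$ arbitrarily.

*The law of $\pi(f)$.* Given their lengths, the terms of $\pi(f_0)$ are uniformly random terms on disjoint sets of variables. Independent random terms, at most $M$ in number, are disjoint except with probability $M^2np^2=o(1)$. So $\pi(f_0)$ is within distance $o(1)$ of $|h|$ independent terms.

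By Lemma 2, $f_1+f_2$ is within distance $o(1)$ of $s-|h|$ independent terms, a law invariant under renaming. It is also independent of $(\pi,f_0)$. Hence $\pi(f)$ is within distance $o(1)$ of $\mathcal F(n,s,p)$.

*Answers inside $Q_z$.* A term of $f_2$ can be satisfied in $Q_z$ with probability $(1+o(1))\lambda/s$. Since $s\ge\lambda n^{2.5}$ and $\lambda<n$, the probability that this holds for some term of $f_2$ is $O(\lambda s^{-0.4})+o(1)=o(1)$. Otherwise $f=G+f_0$ on $Q_z$. This function is $h(y)$ at $[y,z]$ and 1 on the rest of $Q_z$. So all membership answers in $Q_z$, and all counterexamples, are correct for $f$.

*Answers outside $Q_z$.* The simulation never consults $f_1$. Thus, given $z$ and the whole simulated run, $f_1$ still has law $P_z$. By Lemma 1, the probability that some query outside $Q_z$ is a zero of $f$ is at most $o(1)+Tn^{-0.4\ell}=o(1)$.

Finally, run $A$ with the same coins on the true target $\pi(f)$, against a teacher who follows step 4 until that step would halt. With probability at least $\delta/2-o(1)$, this teacher is legitimate and $A$ proposes a hypothesis equivalent to $\pi(f)$ within $T$ queries. That hypothesis restricts to $h$. Except with probability $o(1)$, the two runs agree until the simulation halts. So the simulation halts successfully no later than this query. ∎

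### 3.4. A hard family with short terms

We now need a worst-case lower bound for $\mathcal H$. The query complexity of DNF with DNF hypotheses was raised by Hellerstein et al. (1996); see also Hellerstein et al. (2012). Our construction combines three ideas: the approximate fingerprints of Angluin (1990), the validity checks by which Angluin and Kharitonov (1995) disable membership queries, and the splitting of values into shares as in Ishai, Sahai, and Wagner (2003).

**Lemma 3** *For large $m$ and $8\le\kappa\le\sqrt m$, there is a distribution on DNF formulas $h$ of width at most $\kappa$, with $O(m^{14})$ variables and nonempty terms, and a teacher, with the following property. A learner whose hypotheses have fewer than $e^{m/4}$ terms identifies $h$ within $T$ queries with probability at most $Tm^{-\kappa/2}$.*

**Proof:** Let $a=m^2$, $R=4a^2$ and $N=mR$. We use ordinary variables $x_1,\dots,x_N$. We also use *split bits*, each represented as the exclusive-or of its own two variables. The split bits are $w_{0,i}$ and, in each *row* $j=1,\dots,R$, the bits $b_j$, $e_{j,i}$ and $w_{j,i}$. The index $i=1,\dots,N$ is the *column*. An assignment is *valid* if

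$$w_{0,i}=0,\qquad w_{j,i}=w_{j-1,i}\oplus e_{j,i}\oplus b_j,\qquad x_i=w_{R,i},\qquad e_{j,i}\,e_{j,i'}=0\quad(i\ne i').$$

Each of these $O(m^{14})$ conditions involves at most 8 variables. So a DNF formula $V$ of width 8, with $O(m^{14})$ terms, is true exactly on the invalid assignments.

Call a valid assignment *high* if $b_1\oplus\dots\oplus b_R=1$, and *low* otherwise. At most $R$ of the $x_i$ are 0 in a high assignment, and at most $R$ are 1 in a low one. Let $\Phi$ be the function whose zeros are the low assignments.

Put $h=V+t_1+\dots+t_\kappa$, where each $t_j$ is the conjunction of $\kappa$ independent uniform choices from $x_1,\dots,x_N$. At a fixed assignment, $h$ differs from $\Phi$ with probability 0 if the assignment is invalid, at most $(\kappa/m)^\kappa$ if it is high, and at most $\kappa m^{-\kappa}$ if it is low. Each of these is at most $m^{-\kappa/2}$.

We claim that every DNF formula for $\Phi$ has at least $e^{m/4}$ terms. Choose a random high assignment as follows. Set $b_1=1$ and the other $b_j=0$. Let the vector $e_{j,\cdot}$ be zero in odd rows and an independent uniform unit vector in even rows. Represent each split bit uniformly at random. It suffices to show that each term $t$ implying $\Phi$ is satisfied with probability at most $e^{-m/4}$.

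If $t$ mentions variables of at least $a$ split bits, the probability is at most $2^{-a}$. If $t$ mentions at least $a$ of the $x_i$, Fourier inversion on $a$ of these coordinates bounds it by

$$2^{-a}\sum_{j=0}^a\binom aj\Big(1-\frac{2j}N\Big)^{R/2}\le\Big(\frac{1+e^{-1/m}}2\Big)^{a}\le e^{-m/4}.$$

In the remaining case the probability is 0. To see this, suppose that one of our high assignments satisfies $t$. Divide the rows into $a$ blocks of $4a$ consecutive rows. Some block contains no bit mentioned by $t$. Let $S$ be the set of columns $i$ for which $t$ mentions $x_i$ or some $w_{j,i}$, so that $|S|<2a$.

Give each $i\in S$ its own odd row $j$ in that block, and set $e_{j,i}=1$. Complement one $b_j$ in the block. Recompute $w$ and $x$, keeping the representations of unchanged bits. Rows before the block are unaffected. After the block, the two changes cancel in every column of $S$. We have produced a low assignment satisfying $t$, a contradiction. This proves the claim.

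Every permitted hypothesis therefore differs from $\Phi$. The teacher returns the first point of difference whenever it is a true counterexample. Imagine running the learner with $\Phi$ as the target. This run involves at most $T$ assignments, chosen independently of $h$, and never receives "yes". If $h$ agrees with $\Phi$ on those assignments, the real run is identical. A union bound finishes the proof. ∎

### 3.5. The lower bound

**Theorem 3** *Let the parameters be $r$-dense, with $k\le n^{1/300}$. A learner whose hypotheses are DNF formulas with at most $\exp(n^{1/200})$ terms learns only an $o(1)$ fraction of $\mathcal F(n,s,p)$ with $\min(n^{k/700},n^{\ell/3})$ queries.*

**Proof:** Apply Lemma 3 with $m=\lfloor n^{1/150}\rfloor$ and $\kappa=\lfloor k/2\rfloor$. Its formulas belong to $\mathcal H$, and substitution does not increase the number of terms in a hypothesis. If the learner learns a fraction $\delta$, Theorem 2 gives

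$$\delta/2-o(1)\le n^{k/700}m^{-\kappa/2}=n^{k/700-(1-o(1))k/600}=o(1).\qquad∎$$

For $r=1$ and $k=c\ln n$ we have $\ell/3\sim\ln n/(6\ln\ln n)$ and $s\le ne^K=n^{O(1)}$. This proves Theorem 1(b).

For $r=2$ the bound is $n^{\Omega(k)}$, which is optimal. Indeed, by a Chernoff bound all terms have length at most $3k$ with probability $1-o(1)$. Valiant's (1984) elimination algorithm, started with every term of that length or less, then needs $n^{O(k)}$ queries. So at these densities a typical formula is essentially as hard to learn as the hardest formula of its width.

### 3.6. Arbitrary hypotheses

With unrestricted hypotheses the halving algorithm makes polynomially many queries, so any hardness must be computational. Theorem 2 identifies exactly what is at stake. In the following statement, hypotheses may be arbitrary circuits.

**Corollary 1** *Fix efficiently computable 1-dense parameters with $k=\Theta(\log n)$. The following are equivalent.*

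*(i) Some polynomial time learner learns a fraction of $\mathcal F(n,s,p)$ that is bounded away from 0 for all large $n$.*

*(ii) For each constant $C$, all DNF formulas on $N$ variables with at most $N^C$ terms and width at most $C\log N$ are learnable in polynomial time with membership and equivalence queries.*

*If one-way functions secure against polynomial-size circuits exist, either statement implies that the formulas in (ii) are PAC learnable in polynomial time from random examples alone.*

**Proof:** Statement (ii) implies (i) because the random formula almost surely has polynomial size and width at most $3k$. Conversely, let $n$ be a large enough power of $N$ that $\mathcal H$ contains the formulas in (ii). Apply Theorem 2 a constant number of times, stopping each run at the learner's time bound.

The last assertion uses the argument of Angluin and Kharitonov (1995), which we check preserves width. One-way functions give a signature scheme that is unforgeable under chosen-message attack (Rompel, 1990). Signing can be made deterministic with a pseudorandom function. Choose keys, and define $h'(y,\sigma,w)$ to be true if $h(y)=1$, or if $w$ does not list the gate values of an accepting verification of the signature $\sigma$ on $y$. This adds polynomially many terms of length at most 3.

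Signing turns examples of $h$ into examples of $h'$, and such examples simulate equivalence queries (Angluin, 1988). A membership query with invalid $w$ has answer 1. One with valid $w$ either has a $y$ whose label we have already seen, or is a forgery. Forgeries have negligible probability, since the examples can be wired into a forging circuit. The final hypothesis, composed with the signing map, predicts $h$. ∎

Functions of $\log N$ of the $N$ variables are among the formulas in (ii). Vardi (2026) proves that they are not PAC learnable in polynomial time if, for some rational $\beta\in(1/2,1)$, learning with errors in dimension $d$ (with the parameters of that paper) has no distinguisher running in time $2^{O(d^\beta)}$. Under that assumption and the existence of one-way functions, statement (i) is false. No choice of hypothesis class then makes these random formulas learnable.

## 4. Below the threshold, most DNF formulas can be learned

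We now show that the constant $\ln2$ cannot be lowered.

**Theorem 4** *For every $\varepsilon>0$ there is a $c_0$ such that, if $c_0\ln n\le k\le n^{1/10}$ and $\mu\le\ln2-\varepsilon$, then learn-by-sweeps (Figure 2) learns all but an $o(1)$ fraction of $\mathcal F(n,s,p)$ in time $e^{O(k)}$.*

The time is polynomial in $n$ when $k=O(\log n)$, and polynomial in $s$ whenever $\lambda\ge1$. Throughout this section $c_0$ is large in terms of $\varepsilon$. In particular $\lambda\le n/K$ and $s\le ne^K\le e^{1.1K}$. Put $L=\lceil30\ln n\rceil$.

### 4.1. The algorithm

The routine seek walks among the zeros of $f$, looking for one that satisfies a given term $\rho$. It moves the variables of $\rho$ toward their required values and keeps randomizing the others. If $\rho$ contains a term $t$ of $f$, the search must fail. We will show that for a typical such $\rho$ it succeeds once any literal of $t$ is negated. This singles out the literals of $t$.

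```
seek(z, ρ)
1. x ← z
2. FOR sweep j = 1 TO 3L, and FOR each variable v in order:
      IF a membership query shows that x with v flipped is a zero THEN
         IF j ≥ 3 and ρ mentions v THEN set x(v) as ρ requires
         ELSE set x(v) by a fair coin
3. RETURN whether x satisfies ρ

learn-by-sweeps
1. Ask whether f ≡ 1. If so, halt. Otherwise let z be the counterexample.
2. H ← ∅
3. REPEAT n·4^⌈5K⌉ times:
      choose a term ρ containing each variable with probability 1/2,
         with a random sign;
      add to H the term { l ∈ ρ : seek(z, ρ with l negated) is true }.
4. WHILE the equivalence query H returns a counterexample x:
      delete from H the terms that x satisfies (give up if there are none).
```
*Figure 2.* Algorithms seek and learn-by-sweeps

The difficulty is that the teacher chooses $z$ knowing $f$. The analysis must therefore cover every zero at once.

### 4.2. Some definitions and properties

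A *passage* starts at some assignment and treats the variables in cyclic order, from any starting variable, one per step. At each step the treated variable may be flipped. If $x$ is the assignment before a step that treats $v$, the *probe* of that step is $x^{\oplus v}$.

**Lemma 4** *For some $\xi=\xi(\varepsilon)>0$, a formula $f$ from $\mathcal F(n,s,p)$ has the following properties with probability $1-o(1)$.*

1. *Every term has length between $K/4$ and $5K$, and any two terms share at most $K/20$ variables.*
2. *For every set $B$ of at most $n/\sqrt K$ variables, at most $|B|/4$ terms have $K/50$ or more variables in $B$.*
3. *No assignment satisfies more than $n$ terms.*
4. *In every passage of $n$ steps that visits only zeros, at least $\xi n$ probes are zeros.*
5. *Take any passage of $2n$ steps, and any set $Z$ of its steps that includes at least $\xi n$ of every $n$ consecutive steps. At most $n/(2\sqrt K)$ terms $u$ have the following property: for some $\tau>n$, the probe of step $\tau$ satisfies $u$, and at most $\xi K/2$ variables of $u$ are treated at steps in $Z\cap(\tau-n,\tau]$.*

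**Proof:** For property 1, Chernoff bounds show that a term has a forbidden length with probability at most $2e^{-1.2K}$. Two terms share too many variables with probability at most $(np^2)^{K/20}\le n^{-K/25}$. Take union bounds, using $s\le e^{1.1K}$.

For property 2, let $|B|=b$. The expected number of terms with at least $K/50$ variables in $B$ is at most $s(300b/n)^{K/50}\le(b/n)^{K/100}$. The failure probability is thus at most

$$\sum_{1\le b\le n/\sqrt K}(en/b)^b(b/n)^{Kb/400}=o(1).$$

For the other properties we show that the Poisson formula fails with probability $e^{-\Omega(n)}$. This suffices because $\sqrt s=e^{o(n)}$. Property 3 fails with probability at most $2^n(e\lambda/n)^n\le(2e/K)^n$.

A passage violating property 4 is described by its start, the fewer than $\xi n$ steps whose probes are zeros, and the subset of those steps at which it flips. There are at most $n2^ne^{2\,\mathrm{ent}(\xi)n}$ descriptions. At each other step, $f$ must contain a term satisfied by the probe but not by the current assignment.

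These sets of terms have weight $\mu$ each. They are disjoint, because such a term has a literal on the unflipped variable that is false at every other probe. So a given description is realized with probability at most $(1-e^{-\mu})^{(1-\xi)n}$. Since $2(1-e^{-\mu})\le2-e^{\varepsilon}<1$, a small enough $\xi$ makes the union bound $e^{-\Omega(n)}$.

For property 5, fix the passage and $Z$, in one of at most $n2^{5n}$ ways. The terms in question have weight at most $n\lambda e^{-\xi K/8}\le e^{-\xi K/16}$. More than $n/(2\sqrt K)$ of them occur with probability at most $e^{-\xi n\sqrt K/32}$. The union bound succeeds because $K\to\infty$. ∎

Call $f$ *good* if it has these five properties.

### 4.3. Proof of correctness

For an assignment $z$, a term $t$ and a literal $l\in t$, a *trial* is the following experiment. Form $\rho$ from $t$ by negating $l$ and adding each other variable with probability $1/2$, with a random sign. Then run seek$(z,\rho)$. Let $\varphi_f(z,t,l)$ be the probability that it returns false.

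**Lemma 5** *With probability $1-o(1)$, the formula $f$ is good and $\varphi_f(z,t,l)\le n^{-1/2}$ for every zero $z$, every $t\in f$ and every $l\in t$.*

**Proof:** Fix $z,t,l$ and let $f$ be the Poisson formula. We will show that

$$\mathbb E\big[\varphi_f(z,t,l)^n\cdot\mathbf 1\{f\text{ is good},\ t\in f,\ f(z)=0\}\big]\le(3/n)^n. \tag{4}$$

By Markov's inequality, a given triple then violates the conclusion in a good formula with probability at most $(3/\sqrt n)^n$. This survives both a union bound over the at most $n6^n$ triples and conditioning on the number of terms. The lemma then follows from Lemma 4.

The left side of (4) is the probability that the three conditions hold and $n$ independent trials on the same $f$ all fail. We run these trials in succession and *expose* $f$ gradually. First we expose the occurrences of $t$ and of all terms satisfied by $z$. We stop unless $t\in f$ and $f(z)=0$. At each later step we expose the occurrences of all terms satisfied by the probe. The unexamined part of the formula remains Poisson.

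Call a step *obstructed* if its probe satisfies a term of $f$ exposed before that step, possibly in an earlier trial. The current assignment is always $z$ or an earlier probe. So the unexamined terms satisfied by the new probe have weight at most $\mu$. Given the past, the probe of an unobstructed step is therefore a zero with probability at least $e^{-\mu}\ge1/2$.

Call a step *free* if it is unobstructed and either lies in the first two sweeps or treats a variable not mentioned by $\rho$. Given the past, a free step leaves its variable with each of the two values with probability at least $1/4$.

*Three unlikely events.* Call a trial *unlucky* if one of the following happens in it. In (A) and (B) we consider only the first $n^4$ terms of $f$ ever exposed.

(A) For some step $\tau>n$ and some term $u$ exposed by the end of step $\tau-n$, at least $L$ free steps in $(\tau-n,\tau)$ treat variables of $u$, and all of them leave the corresponding literal of $u$ true.

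(B) Some term exposed by the end of the trial has at least $K/5$ variables outside $t$, but fewer than $K/20$ variables not mentioned by $\rho$.

(C) For some variable, in $L$ consecutive sweeps its step is unobstructed and its probe is not a zero.

Condition on any history of the earlier trials. A trial has at most $n^2$ steps. So (A) has probability at most $n^6(3/4)^L\le1/n$, and (C) has probability at most $n^22^{-L}\le1/n$.

For (B), the terms exposed before the trial are independent of $\rho$, and contribute at most $n^4e^{-K/80}$. Except with probability $e^{-\Omega(n)}$, the term $\rho$ omits at least $n/3$ variables. In that case the terms that a given probe satisfies, and that have fewer than $K/20$ omitted variables, have weight at most $\lambda e^{-K/24}$. So terms exposed during the trial contribute at most $n^2\lambda e^{-K/24}$. The total is at most $1/n$.

Thus all $n$ trials are unlucky with probability at most $(3/n)^n$. It remains to show that, when $f$ is good, a trial that is not unlucky succeeds. By property 3, at most $n^4$ terms are exposed in all, so (A) and (B) cover every exposed term.

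*Obstructing terms.* Suppose that a term $u\in f$ is satisfied by the probe at variable $v$. Then $v$ is not flipped. Since the current assignment is a zero, $u$ has a literal on $v$, and this literal is false for the next $n-1$ probes. Hence a term obstructs at most one step per sweep. Also, a term obstructing step $\tau>n$ was exposed by the end of step $\tau-n$. Since (A) does not occur:

> $(*)$ If $u$ obstructs step $\tau>n$, then fewer than $L$ of its variables are treated at free steps in $(\tau-n,\tau]$.

*The obstructions die out.* Let $B_j$ be the set of variables whose step in sweep $j$ is obstructed. Let $Z$ be the set of unobstructed steps in the first two sweeps. They are all free, and they include every step whose probe is a zero. By property 4, we may apply property 5 to $Z$. Since $L\le\xi K/2$, statement $(*)$ gives $|B_2|\le n/(2\sqrt K)$.

Now let $j\ge3$, and let $u\ne t$ obstruct step $\tau$ of sweep $j$. By property 1 and the absence of (B), at least $K/20$ variables of $u$ are not mentioned by $\rho$. Each step on such a variable is free or obstructed. By $(*)$, at least $K/20-L\ge K/50$ variables of $u$ are treated at obstructed steps in $(\tau-n,\tau]$.

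Suppose that $b=|B_{j-1}|\le n/(2\sqrt K)$, and that sweep $j$ has at least $b'=\lfloor(b+4)/3\rfloor+1$ obstructed steps. Let $B$ consist of $B_{j-1}$ and the variables of the first $b'$ such steps. Then $|B|\le b+b'\le n/\sqrt K$, and at least $b'-1$ distinct terms have $K/50$ or more variables in $B$. Property 2 gives $b'-1\le(b+b')/4$, contrary to the choice of $b'$. By induction,

$$|B_j|\le(|B_{j-1}|+4)/3\qquad(j\ge3).$$

So $|B_j|\le2$ for all $j\ge L$. As $K/50>4$, no term other than $t$ obstructs a step after sweep $L$.

*Reaching $\rho$.* Let $v$ be the variable of $l$. While $x$ satisfies $l$, the probe at $v$ falsifies $t$, so after sweep $L$ it is unobstructed. Since (C) does not occur, $v$ has the value required by $\rho$ by the end of sweep $2L$, and it keeps that value.

From then on the probes at all other variables falsify $t$, and are unobstructed. Again by the absence of (C), every variable of $\rho$ has its required value by the end of sweep $3L$. The trial succeeds, which proves (4). ∎

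**Proof of Theorem 4:** Let $f$ satisfy the conclusion of Lemma 5, let $z$ be any zero, and let $t\in f$. In each repetition of step 3, $\rho$ contains $t$ with probability at least $4^{-5K}$. Condition on this event.

Negating a literal of $\rho$ outside $t$ leaves a term that implies $f$, so seek returns false. Negating a literal of $t$ produces a trial. All $|t|$ of these trials succeed with probability at least $1-5K/\sqrt n\ge1/2$, and then exactly $t$ is added to $H$.

So $H$ contains every term of $f$, except with probability $se^{-n/2}=o(1)$. In that case each counterexample in step 4 is a zero of $f$. It removes at least one term of $H$ and no term of $f$. The algorithm therefore reaches a formula equivalent to $f$, in total time $4^{O(K)}n^{O(1)}=e^{O(k)}$. ∎

### 4.4. Limitations and implications of these results

Aizenstein and Pitt take "most" to mean all but a $2^{-\Omega(n)}$ fraction. Our negative answer holds under that reading and under any weaker one, since the fraction learned tends to 0. Our algorithm is guaranteed only for a $1-o(1)$ fraction, and it needs longer terms as $\mu$ approaches $\ln2$.

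The lower bounds use a teacher who knows the target, as the exact model allows. They do not address examples drawn from a distribution fixed before the formula is chosen.

For $k=c\ln n$ and constant $\mu$ between $\ln2$ and about $1.68$, the query complexity lies between $n^{\Omega(\log n/\log\log n)}$ and $n^{O(\log n)}$. We have not determined it. Nor have we located the threshold for terms much longer than logarithmic, although Theorem 3 gives a hard range of densities for every average length from $5\ln n$ to $n^{1/300}$.

## References

Achlioptas, D., & Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *FOCS*. arXiv:0803.2122.

Aizenstein, H., & Pitt, L. (1995). On the learnability of disjunctive normal form formulas. *Machine Learning*, 19:183–208.

Alman, J., Nadimpalli, S., Patel, S., & Servedio, R. (2025). DNF learning via locally mixing random walks. arXiv:2505.18839.

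Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2:319–342.

Angluin, D. (1990). Negative results for equivalence queries. *Machine Learning*, 5:121–150.

Angluin, D., Eisenstat, D., Kontorovich, L., & Reyzin, L. (2010). Lower bounds on learning random structures with statistical queries. *ALT*. Also Yale report YALEU/DCS/TR-1421.

Angluin, D., & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355.

Braunstein, A., Dall'Asta, L., Semerjian, G., & Zdeborová, L. (2016). The large deviations of the whitening process in random constraint satisfaction problems. arXiv:1602.01700.

Hellerstein, L., Kletenik, D., Sellie, L., & Servedio, R. (2012). Tight bounds on proper equivalence query learning of DNF. *COLT*. arXiv:1111.1124.

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., & Wilkins, D. (1996). How many queries are needed to learn? *Journal of the ACM*, 43:840–862.

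Ishai, Y., Sahai, A., & Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. *CRYPTO*.

Jackson, J., Lee, H., Servedio, R., & Wan, A. (2008). Learning random monotone DNF. *RANDOM*.

Jackson, J., & Servedio, R. (2006). On learning random DNF formulas under the uniform distribution. *Theory of Computing*, 2:147–172.

Kearns, M., Li, M., Pitt, L., & Valiant, L. (1987). On the learnability of Boolean formulae. *STOC*.

Krzakala, F., & Zdeborová, L. (2009). Hiding quiet solutions in random constraint satisfaction problems. arXiv:0901.2130.

Rompel, J. (1990). One-way functions are necessary and sufficient for secure signatures. *STOC*.

Sellie, L. (2009). Exact learning of random DNF over the uniform distribution. *STOC*.

Valiant, L. (1984). A theory of the learnable. *Communications of the ACM*, 27:1134–1142.

Vardi, G. (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
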